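# Hellinger distance bounds for heavy-tailed linear models and statistical applications

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ have independent coordinates with a common symmetric density $f$ such that $(1+|x|)f'(x)/f(x)$ is bounded. No moments are assumed. We determine the Hellinger distance between $X$ and $AX$ for every square matrix $A$, up to factors which depend on $f$ but not on the dimension. If $f$ is known and has tails of index $\lambda\in(0,2)$, we deduce that the law of $AX$ in $\mathbb R^d$, $d\ge2$, can be estimated from $n$ observations with squared Hellinger error of order $\min(1,d^{1+\lambda/2}/n)$ in probability, and that this order is minimax. Thus far fewer observations than parameters are needed. For infinite sequences and invertible $A$, we obtain a necessary and sufficient condition for the laws of $X$ and $AX$ to be equivalent.

## 1. Introduction

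### 1.1. The application

Suppose that we observe $n$ independent copies of $AX$, where $A$ is an unknown invertible $d\times d$ matrix and the coordinates of $X$ are independent with a known density $f$. How large must $n$ be before the law $P_A$ of $AX$ can be estimated? The model has $d^2$ parameters, and for Gaussian $f$ the answer is of order $d^2$ [7].

For coordinates with tails of index $\lambda<2$, Kanter [14] bounded the Kullback–Leibler distance between $AX$ and $X$. Apart from terms coming from the diagonal and the determinant, his bound is a multiple of
$$\sum_{i\ne j}|a_{ij}|^\lambda. \tag{1.1}$$
A single entry cannot be located more precisely than $n^{-1/\lambda}$, so (1.1) again suggests an error of order $d^2/n$. Under conditions (1.3) and (1.4) below, we show that for $d\ge2$ the best possible squared Hellinger error is of order $\min(1,R_{n,d})$ in probability, where
$$R_{n,d}=d^{1+\lambda/2}/n. \tag{1.2}$$
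For Cauchy coordinates, for example, the number of observations needed to reach a fixed small total variation error is of order $d^{3/2}$.

The main step is to replace (1.1) by a quantity which bounds the Hellinger distance from both sides. The same quantity decides when an invertible linear map preserves the null sets of an infinite product measure. Equivalence and singularity in infinite dimensions is the further application which was announced, but not carried out, in [14].

### 1.2. Preliminary definitions

Throughout the paper $X=(X_1,X_2,\dots)$ is a finite or infinite sequence of independent random variables with density $f$. We assume that $f$ is even, positive and locally absolutely continuous, and that $h=-f'/f$ satisfies
$$(1+|x|)\,|h(x)|\le m_0 \tag{1.3}$$
for some constant $m_0$. This is the condition $M(h/r)<\infty$ of [14]. It holds for symmetric stable densities of index below 2, for Student densities, and for some densities with no finite moment of positive order. It excludes the Gaussian. We say that $f$ has *tails of index* $\lambda\in(0,2)$ if, in addition,
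$$P(|X_1|>t)\asymp t^{-\lambda}\qquad(t\ge1). \tag{1.4}$$
The constants implied by $\asymp$, and those written $c,C$, depend only on $f$ unless we say otherwise.

The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. We also write random vectors in place of their laws. Recall that $H^2/2\le \mathrm{TV}\le H$, and that the *affinity* $1-H^2/2$ is multiplicative over products.

For a real number $t$ and a square matrix $A$, put
$$\Psi(t)=E(1\wedge t^2X_1^2),\qquad r_j(A)=\Big(\sum_{i\ne j}a_{ij}^2\Big)^{1/2},$$
$$\Phi(A)=\sum_j(a_{jj}-1)^2+\sum_j\Psi(r_j(A)). \tag{1.5}$$
For an infinite matrix we set $\Phi(A)=\infty$ if some $r_j(A)$ is infinite. The letter $\Pi$ denotes a signed permutation matrix, $e_j$ a coordinate vector, and $|v|$ the Euclidean norm.

### 1.3. Summary of results

In Sect. 2 we prove that for all finite square matrices, with constants independent of the dimension,
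$$H^2(AX,X)\asymp 1\wedge\min_\Pi\Phi(\Pi A). \tag{1.6}$$
Under (1.4) we have $\Psi(t)\asymp1\wedge|t|^\lambda$. Near the identity, (1.1) is therefore replaced by
$$\sum_j\Big(\sum_{i\ne j}a_{ij}^2\Big)^{\lambda/2},$$
which can be smaller by a factor $(d-1)^{1-\lambda/2}$. The interpretation is that a large value of $X_j$ shifts the other coordinates along the $j$-th column, and that this shift becomes visible when its Euclidean length reaches 1.

In Sect. 3 we prove the minimax statement about (1.2). The estimator uses $f$, and we make no claim about its computational cost.

In Sect. 4 we consider an infinite matrix $A$ such that $X$ can be recovered from $AX$ by another matrix. We prove that the laws of $AX$ and $X$ are equivalent if $\Phi(\Pi A)<\infty$ for some $\Pi$, and singular otherwise. Under (1.4), this criterion cannot be expressed through the singular values of $A-I$: it may hold for $A$ and fail for the transpose.

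### 1.4. Relation to previous work

For Gaussian coordinates the equivalence problem was solved by Feldman [8] and Hájek [9], and dimension-free two-sided distance bounds are in [6]. For general product measures, Shepp [19] treated translations by means of Kakutani's theorem [12]. Affine maps which preserve the product structure are studied in [17], and dilations of Cauchy products in [16]. A general equivalence–singularity dichotomy for ergodic quasi-invariant measures is due to Kanter [13]. The new part of Theorem 4.1 is thus the criterion which decides between the two cases.

For triangular $A$, a criterion can be obtained from the theorem of Kabanov, Liptser and Shiryaev [10] by conditioning on one coordinate at a time. A general matrix offers no such ordering. We use instead a bounded variant of the row-by-row decomposition in [14, Theorem 2.3], applied to $A$ and $A^{-1}$ together.

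Estimators with rate $n^{1/\lambda}$ in autoregressions of fixed order are given in [4]. As there, our information comes from the few largest observations. Anderson, Goyal, Nandi and Rademacher [1] recover a mixing matrix in polynomial time when the coordinates have a moment of order greater than one. We know of no earlier determination of the dependence on $d$ under (1.4).

Three auxiliary ideas are borrowed. The use of a flow in Lemma 2.1 is standard in the theory of differentiable measures [3]. Lemma 2.2 imitates the disjointness argument for isometries of $L^p$ [15]. The antisymmetric statistic of Sect. 2.3 is suggested by the time irreversibility of non-Gaussian linear processes [20].

## 2. Hellinger distance inequalities

### 2.1. The upper bound

*Conventions.* Condition (1.3) gives
$$f(ax)\le2^{m_0}f(x)\qquad(1/2\le a\le2). \tag{2.1}$$
It also makes the Fisher informations for location and scale finite. Both are positive, so
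$$H^2(X_1+t,X_1)\asymp1\wedge t^2,\qquad H^2(aX_1,X_1)\asymp1\wedge(a-1)^2\quad(a>0). \tag{2.2}$$
On $(0,\infty)$ the function $\Psi(t)$ increases and $\Psi(t)/t^2$ decreases. Hence
$$\Psi(at)\le(1\vee a^2)\Psi(t),\qquad \Psi(t)\ge c(1\wedge t^2),\qquad \Psi\big(\sqrt{s^2+t^2}\big)\le\Psi(s)+\Psi(t). \tag{2.3}$$
We use two classical facts about symmetric sums. The series $\sum a_jX_j$ converges a.s. if and only if $\sum\Psi(a_j)<\infty$. A sequence of such sums tends to 0 in probability if and only if $\sum\Psi(a_j)\to0$.

For a matrix $K$ put $\Psi^*(K)=\sum_j\Psi(|Ke_j|)$. In terms of the operator norm, (2.3) gives
$$\Psi^*(MK)\le(1\vee\|M\|^2)\,\Psi^*(K). \tag{2.4}$$

**Lemma 2.1.** *For every finite square matrix $K$, we have $H^2((I+K)X,X)\le C\Psi^*(K)$.*

*Proof.* We may assume that $\Psi^*(K)$ is so small that $\sum k_{ij}^2\le1/4$. Let
$$L=\log(I+K)=(I-K/2+K^2/3-\cdots)K.$$
Then $\|L\|\le1$ and $\Psi^*(L)\le4\Psi^*(K)$. Put $l_j=|Le_j|\le 1$. Fix a smooth odd function $\tau$ of compact support with $|\tau'|\le1$ and $\tau(x)=x$ on $[-2,2]$. Define
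$$\tau_j(x)=\tau(l_jx)/l_j,\qquad v(x)=\sum_j\tau_j(x_j)Le_j,$$
omitting zero columns. Let $T_t$ be the flow of the vector field $v$.

The maps $g\mapsto(g\circ T_t)(\det DT_t)^{1/2}$ form a unitary group on $L^2(dx)$. Its generator acts on the Sobolev space $W^{1,2}$ as $v\cdot\nabla+\frac12\operatorname{div}v$. Applying the group to the square root of the density of $X$, we obtain
$$4H^2(T_1X,X)\le E\Big(\sum_jl_{jj}(\tau_j'-\tau_jh)(X_j)-\sum_{i\ne j}l_{ij}\tau_j(X_j)h(X_i)\Big)^2.$$
The variables $(\tau_j'-\tau_jh)(X_j)$ are independent, centered and bounded by $1+m_0$. In the second sum, terms belonging to different unordered pairs are orthogonal, because $\tau_j$ and $h$ are odd. Moreover $l_j^2E\tau_j(X_j)^2\le C\Psi(l_j)$. Therefore
$$H^2(T_1X,X)\le C\Psi^*(L),\qquad E|v(X)|^2\le C\Psi^*(L).$$

Outside an event of probability at most $C\Psi^*(L)$, we have $l_j|X_j|\le1$ for all $j$ and $|LX|=|v(X)|\le1/e$. In that case $|e^{tL}X-X|\le1$ for $0\le t\le1$. The curve $e^{tL}X$ then stays in the region where $v(x)=Lx$, so $T_1X=e^LX=(I+K)X$. The lemma follows from $H^2\le2\,\mathrm{TV}$ and the triangle inequality. Q.E.D.

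### 2.2. Rows and columns

The next lemmas are stated so that they can also be used in Sect. 4.

**Definition 2.1.** We call $(A,B)$ an *inverse pair* in either of two cases:

(a) $A$ and $B$ are mutually inverse finite matrices;

(b) $A$ and $B$ are infinite matrices, bounded and mutually inverse on $\ell^2$, and $B(AX)=A(BX)=X$ a.s., all the series being a.s. convergent.

**Lemma 2.2.** *For each $\eta>0$ there is a $\delta>0$ with the following property. Let $(A,B)$ be an inverse pair and fix $i$. Suppose that the laws of $u\cdot X$ and $u\cdot BX$ are within Lévy distance $\delta$ whenever*
$$u=(sa_{i1},\dots,sa_{im},\,ta_{i,m+1},ta_{i,m+2},\dots),\qquad m\ge0,\quad|s|,|t|\le1.$$
*Then there is a $j$ such that $\big||a_{ij}|-1\big|\le\eta$ and $\sum_{k\ne j}\Psi(a_{ik})\le\eta$.*

*Proof.* Consider any sequence of such situations with $\delta\to0$, and any choice of $m$ along it. Put $U=\sum_{k\le m}a_{ik}X_k$ and $V=\sum_{k>m}a_{ik}X_k$. Let $U',V'$ be the same sums with $BX$ in place of $X$. Since $U'+V'=X_i$, we can write
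$$U'=\alpha X_i+Z,\qquad V'=(1-\alpha)X_i-Z,$$
where $Z$ is symmetric and independent of $X_i$.

By hypothesis $U+V$ tends in law to $X_1$. Independent symmetric summands of a tight sequence are tight, so $U$ and $V$ are tight. It follows that $U'$ is tight, and then that $\alpha$ is bounded and $Z$ is tight. Pass to a subsequence along which all of these converge. By the Cramér–Wold theorem, $(U',V')$ and $(U,V)$ have the same limit law. In the limit, therefore, $\alpha X_i+Z$ and $(1-\alpha)X_i-Z$ are independent.

The Darmois–Skitovich theorem [11] states that if two linear forms in finitely many independent variables are independent, then every variable occurring in both forms is Gaussian. Hence the limiting $\alpha$ is 0 or 1. In either case the characteristic functions satisfy $\varphi_{X_1}=\varphi_{X_1}\varphi_Z^2$, so $Z=0$. Thus $U$ or $V$ tends to 0. This proves that
$$\sup_m\min\Big\{\sum_{k\le m}\Psi(a_{ik}),\ \sum_{k>m}\Psi(a_{ik})\Big\}\to0.$$
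Let $j$ be the first index at which the partial sums of $\Psi(a_{ik})$ reach half their total. Taking $m=j-1$ and $m=j$ gives $\sum_{k\ne j}\Psi(a_{ik})\to0$. Consequently $a_{ij}X_1$ tends in law to $X_1$, and $|a_{ij}|\to1$. Q.E.D.

**Definition 2.2.** Let $\eta<1/2$. A position $(i,j)$ is an *$\eta$-pivot* of the inverse pair $(A,B)$ if each of the numbers
$$\big||a_{ij}|-1\big|,\qquad\sum_{k\ne j}\Psi(a_{ik}),\qquad\sum_{k\ne i}\Psi(b_{jk}),\qquad\Big(\sum_{k\ne i}a_{kj}^2\Big)^{1/2}$$
is at most $\eta$. Note that pivots in different rows lie in different columns.

**Lemma 2.3.** *Let $0<\eta<1/2$ and let $(A,B)$ be an inverse pair.*

(i) *There is a $\delta=\delta(\eta,f)>0$ such that, if $A$ is finite and $H(AX,X)\le\delta$, then every row contains an $\eta$-pivot.*

(ii) *If $A$ is infinite and the laws of $AX$ and $X$ are equivalent, then all but finitely many rows contain an $\eta$-pivot.*

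*Proof.* (i) Here $o(1)$ refers to $\delta\to0$. Since $H(BX,X)=H(AX,X)$, Lemma 2.2 applies to all rows of both matrices. Let $j$ be the index which it supplies for row $i$ of $A$.

Write $\rho(t)>0$ for the affinity of $X_1+t$ and $X_1$. The affinity of $AX+Ae_j$ and $AX$ is at least $\rho(1)$. Replacing $AX$ by $X$ changes this affinity by at most $2\delta$, so
$$\prod_k\rho(a_{kj})\ge\rho(1)-o(1). \tag{2.5}$$
Since $\rho(a_{ij})=\rho(1)+o(1)$, (2.2) yields $\sum_{k\ne i}a_{kj}^2=o(1)$.

By Lemma 2.2 and (2.3), row $j$ of $B$ has bounded Euclidean norm. The identity $\sum_kb_{jk}a_{kj}=1$ therefore gives $|b_{ji}|=1+o(1)$. So $i$ is the index which Lemma 2.2 supplies for row $j$ of $B$, and $(i,j)$ is a pivot.

(ii) Now $o(1)$ refers to $i\to\infty$. The laws of $AX$ and $BX$ both have densities with respect to that of $X$. By reverse martingale convergence and Kolmogorov's zero–one law, the three laws are as close as we please in total variation on the coordinates beyond a sufficiently large $m$.

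For fixed $m$, the first $m$ entries of row $i$ of either matrix tend to 0, because columns are square summable. Hence Lemma 2.2 applies to row $i$ of either matrix with $\delta=o(1)$. For the same reason the resulting index $j=j(i)$ tends to infinity.

Affinity does not decrease when coordinates are discarded. Thus $\prod_{k>m}\rho(a_{kj})$ is at least $\rho(1)$ minus an error which is small for large $m$, uniformly in $j$. The first $m$ factors tend to 1 as $j\to\infty$, because rows are square summable. This gives (2.5), and we finish as in (i). Q.E.D.

### 2.3. The lower bound

In the next two lemmas we replace $X$ by $sX$, for a small $s$ which will depend on $\varepsilon$ and $f$. This does not change $\mathrm{TV}(AX,X)$ or (2.1), and it changes $\Psi$ by a factor between $s^2$ and 1. Of the consequences of (1.3), only (2.1) is used in these lemmas.

Let $\psi(x)=x^2/(1+x^2)$. Fix a smooth even function $\chi$ with values in $[0,1]$, supported in $1\le|x|\le4$ and equal to 1 on $2\le|x|\le3$. Define
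$$G(x,y)=\psi(y)-\psi(x)+\theta\chi(x)\chi(y)(y^2-x^2),$$
where $\theta$ is determined by
$$E\big[X_1\psi'(X_1)+2\theta X_1^2\chi(X_1)^2\big]=0. \tag{2.6}$$
The function $G$ is bounded, Lipschitz and even in each variable, and $G(y,x)=-G(x,y)$.

**Lemma 2.4.** *Given $\varepsilon\in(0,1)$, one can choose the scale $s$ and positive constants $\eta_0,\gamma,\Gamma$ so that the following holds. Let $J$ be a finite set of indices. For $i\in J$ let $a_i\in[1/2,2]$ and $W_i=\sum_jk_{ij}X_j$, where $k_{ii}=0$ and $\sum_j\Psi(k_{ij})\le\eta_0$. Put*
$$N=\sum_{i\in J}\sum_j(1\wedge k_{ij}^2X_j^2).$$
*Then, with probability at least $1-5\varepsilon$,*
$$\sum_{i\in J}G(a_iX_i,\,a_iX_i+W_i)\ge\gamma N-\Gamma\qquad\text{and}\qquad\sum_{i\in J}(1\wedge W_i^2)\le N/\varepsilon. \tag{2.7}$$

*Proof.* We may assume that some $k_{ij}\ne0$, so that $0<N<\infty$ a.s. Put
$$n_{ij}=1\wedge k_{ij}^2X_j^2,\qquad n_i=\sum_jn_{ij},\qquad N_0=\sum_{i\in J}(1\wedge W_i^2).$$
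Let $E'$ denote expectation given all the $|X_j|$. By symmetry $E'(1\wedge W_i^2)\le n_i$. Hence the second inequality in (2.7) fails with probability at most $\varepsilon$.

*Step 1: a lower bound for $N_0$.* We have
$$1\wedge n_i\ge\tfrac12\sum_jn_{ij}\,\mathbf 1\{n_i-n_{ij}\le1\},$$
since the right side vanishes unless $n_i\le2$. Fix $|X_j|$. Then $n_{ij}/N$ is a decreasing function of the other absolute values. The event $\{n_i-n_{ij}>1\}$ is increasing in them and has probability at most $\eta_0$. Harris's correlation inequality gives
$$E\sum_{i,j}\frac{n_{ij}}N\,\mathbf 1\{n_i-n_{ij}>1\}\le\eta_0.$$
Take $\eta_0=\varepsilon/2$. Then $\sum_i(1\wedge n_i)\ge N/4$ with probability at least $1-\varepsilon$.

Next condition on the numbers $L_j\in2^{\mathbb Z}$ defined by $L_j\le|X_j|<2L_j$. By (2.1), the $X_j/L_j$ are then independent with densities at most $2^{m_0}$. A linear combination of such variables, with coefficient vector of length one, has density at most $\sqrt2\cdot2^{m_0}$ [18, Theorem 1.2]. The bound passes to infinite combinations by a limit. With $\sigma_i^2=\sum_jk_{ij}^2L_j^2$, the conditional probability of $|W_i|<\delta\sigma_i$ is therefore at most $2^{m_0+2}\delta$.

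Take $\delta=2^{-m_0-3}\varepsilon$. By Markov's inequality, with probability at least $1-\varepsilon$ the indices with $|W_i|\ge\delta\sigma_i$ carry at least half of $\sum_i(1\wedge\sigma_i^2)$. Since $n_i\le4\sigma_i^2$, we conclude that
$$P(N_0\ge\gamma_1N)\ge1-2\varepsilon,\qquad\gamma_1=\delta^2/32. \tag{2.8}$$
The constant $\gamma_1$ does not depend on $s$.

*Step 2: the even part.* Write $G(x,x+w)=G_+(x,w)+G_-(x,w)$, where
$$G_\pm(x,w)=\tfrac12[G(x,x+w)\pm G(x,x-w)].$$
We have the identity
$$\psi(x+w)+\psi(x-w)-2\psi(x)=\frac{2w^2(1+w^2-3x^2)}{(1+x^2)(1+(x+w)^2)(1+(x-w)^2)}.$$
Use it when $|x|\le1/2$, and use the boundedness of $\psi,\chi$ and their first two derivatives otherwise. We obtain absolute constants $c_0,C_0>0$ such that
$$G_+(x,w)\ge(c_0-\beta(x))(1\wedge w^2),\qquad\beta(x)=C_0\big(\mathbf 1\{|x|>1/2\}+|\theta|\chi(x)\big).$$

Put $b=\sup_{1/2\le a\le2}E\beta(aX_1)$. By (2.6),
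$$|\theta|\,E\chi(aX_1)\le|EX_1\psi'(X_1)|\ \frac{P(1/2\le|X_1|\le8)}{P(2\le|X_1|\le3)}.$$
The ratio is bounded independently of $s$ by (2.1), and the first factor tends to 0 with $s$ by bounded convergence. Hence $b\to0$ as $s\to0$. Fix $s$ so that $b\le\varepsilon c_0\gamma_1/4$ and $P(|X_1|\le1/4)\ge1/2$.

With the other coordinates fixed, $n_i/N$ decreases in $|X_i|$. Also $\beta(a_iX_i)=0$ when $|X_i|\le1/4$. Comparing with the value of $n_i/N$ at $|X_i|=1/4$, we get $E[\beta(a_iX_i)n_i/N]\le2b\,E[n_i/N]$. Summation over $i$ gives
$$E\Big[N^{-1}\sum_i\beta(a_iX_i)(1\wedge W_i^2)\Big]\le2b.$$
By Markov's inequality and (2.8), with probability at least $1-3\varepsilon$,
$$\sum_iG_+(a_iX_i,W_i)\ge c_0\gamma_1N/2. \tag{2.9}$$

*Step 3: the odd part.* Constants may now depend on $\theta$. Let $\omega_i$ be the sign of $X_i$. Since $G_-$ is odd in $x$, we have $G_-(a_iX_i,W_i)=\omega_iu_i$, where $u_i=G_-(a_i|X_i|,W_i)$ does not depend on $\omega_i$. Let $\partial_ju$ be half the difference between the values of $u$ at $\omega_j=1$ and at $\omega_j=-1$. Then
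$$u_i^2\le C(1\wedge W_i^2),\qquad(\partial_ju_i)^2\le Cn_{ij},\qquad E'[\omega_i\omega_ju_iu_j]=E'[\partial_ju_i\,\partial_iu_j]\quad(i\ne j).$$
It follows that $E'(\sum\omega_iu_i)^2\le CN$. Thus $|\sum\omega_iu_i|\le(CN/\varepsilon)^{1/2}$ with probability at least $1-\varepsilon$. Together with (2.9), this proves the lemma with $\gamma=c_0\gamma_1/4$. Q.E.D.

**Lemma 2.5.** *For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $\Lambda<\infty$ with the following property. Let $(A,B)$ be an inverse pair, let $J$ be a finite set of rows, and let $(i,\pi(i))$ be an $\eta$-pivot for each $i\in J$. Put $t_j^2=\sum_{i\in J,\ \pi(i)\ne j}a_{ij}^2$. If $\sum_j\Psi(t_j)\ge\Lambda$, then $\mathrm{TV}(AX,X)\ge1-13\varepsilon$.*

*Proof.* Rescale as in Lemma 2.4. Constants may depend on $\varepsilon$, but not on $\eta$. After permuting finitely many columns of $A$ and changing their signs, we may assume that $\pi(i)=i$ and $a_{ii}>0$ for $i\in J$. We use the statistic
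$$T(y)=\sum_{i\in J}G\big(a_{ii}(By)_i,\ y_i\big).$$

The variable $T(AX)$ has the form treated in Lemma 2.4, with $a_i=a_{ii}$ and $k_{ij}=a_{ij}$ for $j\ne i$. The corresponding $N$ is at least $\sum_j(1\wedge t_j^2X_j^2)$. This is a sum of independent $[0,1]$-valued variables with mean at least $\Lambda$. If $\Lambda$ is large, Chebyshev's inequality gives
$$P(T(AX)>\Gamma+1)\ge1-6\varepsilon. \tag{2.10}$$

To treat $T(X)$, put instead $a_i=a_{ii}b_{ii}$ and $k_{ij}=a_{ii}b_{ij}$ for $j\ne i$. Define $W_i$ and $N$ accordingly. By antisymmetry,
$$-T(X)=\sum_{i\in J}G(X_i,\,a_iX_i+W_i).$$
Since $1-a_i=\sum_{j\ne i}b_{ij}a_{ji}$, the definition of a pivot gives
$$(1-a_i)^2\le4\eta^2\sum_{j\ne i}k_{ij}^2.$$
For small $\eta$, therefore, Lemma 2.4 applies and all $|k_{ij}|\le1$. In particular $N\ge\sum_{i,j}k_{ij}^2(1\wedge X_j^2)$. Choose $\delta'\in(0,1)$ with $P(|X_1|<\delta')\le\varepsilon/2$. By Markov's inequality, $N\ge\frac12\delta'^2\sum k_{ij}^2$ with probability at least $1-\varepsilon$. On that event
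$$\kappa^2:=\sum_{i\in J}(1-a_i)^2\le C\eta^2N. \tag{2.11}$$

Let $g(x,y)=x\,\partial_xG(x,y)$. The functions $g$, $\partial_yg$, $x\partial_xg$ and $y\partial_yg$ are bounded. From $G(x,y)-G(ax,y)=\int_a^1g(ux,y)\,du/u$ we therefore get, for $a\in[1/2,2]$,
$$\big|G(x,ax+w)-G(ax,ax+w)+g(x,x)\log a\big|\le C|1-a|\big(|1-a|+(1\wedge|w|)\big).$$
Equation (2.6) says that $Eg(X_1,X_1)=0$. Hence $|\sum_ig(X_i,X_i)\log a_i|\le C\kappa$ with probability at least $1-\varepsilon$.

Now apply both parts of (2.7) and the Cauchy–Schwarz inequality. With probability at least $1-7\varepsilon$, (2.11) holds and
$$-T(X)\ge\gamma N-\Gamma-C(\kappa+\kappa^2+\kappa\sqrt N)\ge\tfrac12\gamma N-\Gamma-1-C'\kappa^2.$$
For small $\eta$ this gives $P(T(X)\le\Gamma+1)\ge1-7\varepsilon$. Comparison with (2.10) completes the proof. Q.E.D.

We return to the original scale.

**Theorem 2.1.** *Let $f$ be symmetric and satisfy (1.3). There are constants $c,C>0$, depending only on $f$, such that for every $d$ and every $d\times d$ matrix $A$,*
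$$c\,\big(1\wedge\min_\Pi\Phi(\Pi A)\big)\le H^2(AX,X)\le C\,\big(1\wedge\min_\Pi\Phi(\Pi A)\big).$$

*Proof.* The distance is unchanged when $A$ is replaced by $\Pi A$. Suppose that the diagonal part $D$ of $A$ has entries in $[1/2,2]$, and write $A=D(I+K)$. By Lemma 2.1,
$$H^2(AX,DX)\le C\,S,\qquad S=\sum_j\Psi(r_j(A)). \tag{2.12}$$
By (2.2) and the multiplicativity of the affinity,
$$H^2(DX,X)\asymp1\wedge\sum_j(a_{jj}-1)^2. \tag{2.13}$$
These relations give the upper bound when $\min_\Pi\Phi(\Pi A)\le1/4$. Otherwise the upper bound is trivial.

For the lower bound we may assume that $H=H(AX,X)$ is small. Then $A$ is invertible. Take $\eta$ and $\Lambda$ from Lemma 2.5 with $\varepsilon=1/26$. By Lemma 2.3(i), after replacing $A$ by some $\Pi A$, every $(i,i)$ is an $\eta$-pivot with $a_{ii}>0$.

If $S>0$, apply Lemma 2.5 to the block diagonal matrix made of $m=\lceil\Lambda/S\rceil$ copies of $A$, with $J$ the set of all rows. The total variation distance for this matrix is at least $1/2$, and its squared Hellinger distance is at most $mH^2$. Hence $H^2\ge1/(4m)\ge c(1\wedge S)$. Since $H$ is small, $S\le CH^2$.

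Finally, (2.12) gives $H(DX,X)\le CH$, and then (2.13) gives $\sum(a_{jj}-1)^2\le CH^2$. Q.E.D.

*Remark 2.1.* If all $a_{jj}=1$, then $\Phi(\Pi A)\ge\Psi(1)$ for every $\Pi\ne I$, because some diagonal entry is moved or negated. In that case $H^2(AX,X)\asymp1\wedge\Phi(A)$.

*Remark 2.2.* The gap between (1.1) and (1.6) reflects a real difference between the two distances. For Cauchy coordinates, formula (2.41) and Example 2.1 of [14] give the Kullback–Leibler distance exactly:
$$2\sum_i\log\Big(\frac{1+\sum_j|a_{ij}|}2\Big)-\log|\det A|.$$
For triangular $A$ with unit diagonal and bounded absolute row sums, this has the order of (1.1).

## 3. Parameter estimation for linear mixtures

### 3.1. Conventions

We observe independent vectors $Y_1,\dots,Y_n$ with law $P_A$, where $A$ ranges over all invertible $d\times d$ matrices. No bound on $A$ or $A^{-1}$ is imposed. We use two known results, both with absolute constants.

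(VC) For a sample of size $n$ in $\mathbb R^d$, the expected supremum over half-spaces of the absolute difference between empirical and true probability is at most $C\sqrt{d/n}$. See [5].

(B) Let $\mathcal Q$ be a finite set of at least two probability measures. There is an estimator $\hat Q\in\mathcal Q$ such that, for a sample of size $n$ from any law $P$,
$$EH^2(\hat Q,P)\le C\Big(\min_{Q\in\mathcal Q}H^2(Q,P)+n^{-1}\log\#\mathcal Q\Big).$$
This is due to Birgé [2].

### 3.2. The minimax rate

**Theorem 3.1.** *Let $f$ be symmetric and satisfy (1.3) and (1.4), with $0<\lambda<2$. Let $d\ge2$, $n\ge1$ and $R=d^{1+\lambda/2}/n$.*

(i) *There is a $c=c(f)>0$ such that every estimator $\hat P$ of the law satisfies*
$$\sup_AP\big(H^2(\hat P,P_A)\ge c(1\wedge R)\big)\ge1/3.$$

(ii) *For each $\varepsilon>0$ there are a constant $C=C(f,\varepsilon)$ and an estimator $\hat A$ such that*
$$\sup_AP\big(H^2(P_{\hat A},P_A)>C(1\wedge R)\big)\le\varepsilon.$$

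*Proof of* (i). We use Assouad's method. Let $d_1=\lfloor d/2\rfloor$, $d_2=d-d_1$ and $\delta=c_1n^{-1/\lambda}$. Put $A_\omega=I+\delta\omega$, where $\omega$ has entries $\pm1$ in its lower left $d_2\times d_1$ block and zeros elsewhere. Then $A_{\omega'}^{-1}A_\omega=I+\delta(\omega-\omega')$. If $\omega$ and $\omega'$ differ in $m_j$ places of column $j$, Remark 2.1 gives
$$H^2(P_{A_\omega},P_{A_{\omega'}})\asymp1\wedge\sum_j\Psi(2\delta\sqrt{m_j}). \tag{3.1}$$
Fix $c_1$ so small that changing one sign moves the law of the whole sample by at most $1/10$ in total variation. Since $\Psi(2\delta\sqrt{m_j})\ge(m_j/d_2)\Psi(2\delta\sqrt{d_2})$, changing at least a tenth of the signs makes (3.1) at least $c(1\wedge R)$.

Let $\omega$ be uniformly distributed, and let $P_{A_{\hat\omega}}$ be a member of the family nearest to $\hat P$. Each sign of $\hat\omega$ is wrong with probability at least $9/20$. Hence at least a tenth of the signs are wrong with probability at least $(9/20-1/10)/(9/10)>1/3$. Since $2H(\hat P,P_{A_\omega})\ge H(P_{A_{\hat\omega}},P_{A_\omega})$, part (i) follows.

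*Proof of* (ii). Constants may depend on $f$ and $\varepsilon$. Since $H^2\le2$, we may assume that $R$ is small. Then $n$ is large, $d/n$ is small and $d\le n^{2/(2+\lambda)}$. We may also assume that two independent samples of size $n$ are available.

The plan is to undo the mixing by any matrix which makes the first sample look typical, and to show that all such matrices are nearly the same.

*Step 1: typical arrays.* Because $\lambda<2$, we can choose $p\in(\lambda/2,\lambda)$ and $\gamma>0$ with
$$\frac2{2+\lambda}\max(1,1/p)\le\frac1\lambda-8\gamma.$$
Then $L=d^{\max(1,1/p)}$ satisfies $L\le n^{1/\lambda-8\gamma}$. Fix an integer $q$ with $pq>4$ and $pq\gamma>3$.

For a $d\times n$ array $\mathbf x=(x_{jt})$, put $w_{jt}=1\wedge n^{-1/\lambda}|x_{jt}|$. As $t$ runs from 1 to $n$, let

- $w_j$ be the $3q$-th largest of the numbers $w_{jt}$;
- $\zeta_{ij}$, for $i\ne j$, be the $q$-th largest of the numbers $w_{jt}^2|x_{it}|$;
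- $\zeta_j$ be the $q$-th largest of the numbers $w_{jt}^2L^{-1}\sum_{i\ne j}|x_{it}|$.

Call $\mathbf x$ *typical* if the following three conditions hold.

(a) For every $u\in\mathbb R^d$, the empirical distribution function of the entries of $u^{\mathsf T}\mathbf x$ is uniformly within $C_1\sqrt{d/n}$ of the distribution function of $u\cdot X$.

(b) All the numbers $w_j^{-1}$, $\zeta_{ij}$ and $\zeta_j$ are at most $n^\gamma$.

(c) $\sum_jw_j^{-12}\le C_1d$ and $\sum_{i\ne j}\zeta_{ij}^4\le C_1d^2$.

Typicality is preserved by signed permutations of the rows.

Suppose that the entries of $\mathbf x$ are independent with density $f$. We have $E(L^{-1}\sum_{i\ne j}|x_{it}|)^p\le E|X_1|^p<\infty$. We also have $Ew_{jt}^{2p}\le C/n$, since $2p>\lambda$. Each of the $n$ independent numbers defining $\zeta_{ij}$ or $\zeta_j$ thus exceeds $z$ with probability at most $Cz^{-p}/n$. Therefore
$$P(\zeta_{ij}>z)+P(\zeta_j>z)\le Cz^{-pq}.$$
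For $n^{-\gamma}\le z\le1$, the number of $t$ with $w_{jt}\ge z$ is binomial with mean at least $cz^{-\lambda}$. Therefore
$$P(w_j<z)\le C\exp(-cz^{-\lambda}).$$
A union bound shows that (b) holds with probability tending to 1 as $n\to\infty$. The expectations of $\zeta_{ij}^4$ and of $w_j^{-12}\mathbf 1\{w_j\ge n^{-\gamma}\}$ are bounded. By Markov's inequality and (VC), we can fix $C_1$ so that $\mathbf x$ is typical with probability at least $1-\varepsilon/2$.

*Step 2: comparison of two typical arrays.* Suppose that $M$ is invertible and that both $\mathbf x$ and $\mathbf x'=M\mathbf x$ are typical. We claim that, after a signed permutation of the rows of $M$,
$$\sum_j\Psi(r_j(M))\le CR,\qquad\max_j|m_{jj}-1|\le C\sqrt R. \tag{3.2}$$

By (a), for every $u$ the distribution functions of $u\cdot MX$ and $u\cdot X$ differ by at most $2C_1\sqrt{d/n}$. The same then holds for $M^{-1}$. Lemma 2.2 applies to each row of $M$ and supplies a dominant column. Two rows $i,i'$ cannot have the same dominant column. Otherwise one of the variables $(MX)_i\pm(MX)_{i'}$ would be small in probability, although both are close in law to $X_1+X_2$. We may therefore assume that $3/4\le m_{jj}\le5/4$ for all $j$, and that $m^*=\max_{i\ne j}|m_{ij}|\le1$.

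Use primes for the quantities computed from $\mathbf x'$, and fix $i\ne j$. There are at least $3q$ indices $t$ with $w_{jt}\ge w_j$. Each of $\zeta_j,\zeta_{ij},\zeta'_{ij}$ is exceeded by at most $q-1$ of the numbers defining it. We can thus choose one of these indices $t$ at which none of the three is exceeded. By (b),
$$|x_{jt}|\ge w_jn^{1/\lambda}\ge n^{1/\lambda-\gamma},\qquad\sum_{k\ne j}|x_{kt}|\le L\zeta_jw_j^{-2}\le n^{1/\lambda-5\gamma}.$$
Hence $|x'_{jt}|\ge|x_{jt}|/2$, and so $w'_{jt}\ge w_j/2$. Consequently $|x_{it}|\le\zeta_{ij}w_j^{-2}$ and $|x'_{it}|\le4\zeta'_{ij}w_j^{-2}$. Insert these bounds in
$$m_{ij}x_{jt}=x'_{it}-m_{ii}x_{it}-\sum_{k\ne i,j}m_{ik}x_{kt}.$$
The result is
$$|m_{ij}|\,w_jn^{1/\lambda}\le4(\zeta_{ij}+\zeta'_{ij})w_j^{-2}+m^*n^{1/\lambda-5\gamma}. \tag{3.3}$$

At a pair attaining $m^*$, (3.3) and (b) give $m^*\le16n^{4\gamma-1/\lambda}$. The last term of (3.3) is therefore at most $16n^{-\gamma}\le1$. For all $i\ne j$ we now have
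$$|m_{ij}|\le4n^{-1/\lambda}w_j^{-3}(1+\zeta_{ij}+\zeta'_{ij}).$$
By (c) and the Cauchy–Schwarz inequality, $\sum_{i\ne j}m_{ij}^2\le Cd^2n^{-2/\lambda}$. Hölder's inequality yields
$$\sum_jr_j(M)^\lambda\le d^{1-\lambda/2}\Big(\sum_{i\ne j}m_{ij}^2\Big)^{\lambda/2}\le CR,$$
which is the first part of (3.2).

By (2.12), $\mathrm{TV}((MX)_j,m_{jj}X_j)\le C\sqrt R$. The distribution functions of $m_{jj}X_1$ and $X_1$ hence differ by at most $C\sqrt R$. Since $f$ is positive and continuous, the second part of (3.2) follows.

*Step 3: the estimator.* Write the first sample as an array $\mathbf y=A\mathbf x$. Choose an invertible $\hat B$ for which $\hat B\mathbf y$ is typical, and put $\hat B=I$ if there is none. The defining condition is Borel, so von Neumann's selection theorem provides a universally measurable choice.

With probability at least $1-\varepsilon/2$ the array $\mathbf x$ is typical. In that case $A^{-1}$ is a possible choice, and Step 2 applies to $M=\hat BA$. By (3.2) and (2.12), there is a diagonal matrix $D$ such that
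$$H^2(P_M,P_D)\le CR,\qquad\max_j|d_{jj}-1|\le C_2\sqrt R.$$
The signed permutation causes no difficulty here, because $\Pi^{-1}DX$ has the same law as $\Pi^{-1}D\Pi X$.

Consider the diagonal matrices whose entries lie in $1+n^{-1/2}\mathbb Z$ and within $C_2\sqrt R$ of 1, where we may take $C_2\ge1$. Since $\sqrt{nR}\le d$, there are at most $(Cd)^d$ of them. By (2.13), one of them has a law within squared Hellinger distance $Cd/n$ of $P_D$.

Multiply the second sample by $\hat B$. Conditionally on the first sample, this is a sample from $P_M$. By (B) we can select one of our diagonal matrices, $\hat D$, with
$$EH^2(P_{\hat D},P_M)\le C\big(R+n^{-1}d\log(Cd)\big)\le CR.$$
Put $\hat A=\hat B^{-1}\hat D$. Then $H(P_{\hat A},P_A)=H(P_{\hat D},P_M)$, and Markov's inequality finishes the proof. Q.E.D.

## 4. Equivalence and singularity

Now $X$ is an infinite sequence, with law $\mu$ on $\mathbb R^\infty$. By (2.2) and Kakutani's theorem, the translate of $\mu$ by $v$ is equivalent to $\mu$ if $v\in\ell^2$, and singular otherwise [19].

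**Definition 4.1.** An infinite matrix $A$ is *invertible* if there is a matrix $B$ such that, almost surely, the series defining $AX$ and $B(AX)$ converge and $B(AX)=X$.

Boundedness on $\ell^2$ is not assumed. Some form of invertibility is needed below, since for $\lambda$-stable $f$ the sequence $2^{-1/\lambda}(X_{2i-1}+X_{2i})$ again has law $\mu$.

The first lemma collects standard zero–one arguments; compare [13].

**Lemma 4.1.** (i) *A Borel linear subspace $F$ with $\mu(F)>0$ contains $\ell^2$ and has measure 1.*

(ii) *If a probability measure $\nu$ is equivalent to all its $\ell^2$ translates and is not singular to $\mu$, then $\mu\ll\nu$.*

*Proof.* If $v\in\ell^2\setminus F$, the sets $F+tv$ form an uncountable disjoint family of sets of positive measure, which is impossible. So $F\supset\ell^2$. Hence $F$ is a tail event, and (i) follows.

In (ii), translations by $\ell^2$ respect the Lebesgue decomposition relative to $\mu$. The set where the absolutely continuous part of $\nu$ has positive density is therefore invariant, modulo null sets, under every finitely supported translation. By Fubini's theorem it agrees a.e. with a tail event, so it has measure 1. Q.E.D.

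**Lemma 4.2.** *If $\Psi^*(K)<\infty$, the columns of $K$ lie in $\ell^2$, and $I+K$ is one-to-one on $\ell^2$, then the law of $(I+K)X$ is equivalent to $\mu$.*

*Proof.* The series defining $KX$ converge a.s. By (2.3), $K$ is a Hilbert–Schmidt operator, so $I+K$ has a bounded inverse. Let $K_n$ retain the upper left $n\times n$ block of $K$. For large $n$ the operators $I+K_n$ have uniformly bounded inverses. By dominated convergence, $\Psi^*(K-K_n)\to0$. For $m>n$, Lemma 2.1 and (2.4) give
$$H^2\big((I+K_m)X,(I+K_n)X\big)\le C\Psi^*\big((I+K_n)^{-1}(K_m-K_n)\big)\le C_K\Psi^*(K-K_n).$$
For large $n$ the laws of $(I+K_n)X$ are absolutely continuous with respect to $\mu$, and they converge in total variation. Their limit is the law of $(I+K)X$, because each coordinate converges a.s. That law is thus absolutely continuous with respect to $\mu$. It is equivalent to its translates by $(I+K)\ell^2=\ell^2$, so Lemma 4.1(ii) applies. Q.E.D.

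**Theorem 4.1.** *Let $f$ be symmetric and satisfy (1.3), and let $A$ be invertible in the sense of Definition 4.1. If $\Phi(\Pi A)<\infty$ for some signed permutation $\Pi$, then the laws of $AX$ and $X$ are equivalent. Otherwise they are singular.*

*In particular, under (1.4) the laws are equivalent if and only if, after a signed permutation of the rows,*
$$\sum_j(a_{jj}-1)^2+\sum_j\Big(\sum_{i\ne j}a_{ij}^2\Big)^{\lambda/2}<\infty.$$

*Proof.* Let $\nu$ be the law of $AX$. By Lemma 4.1(i), $Av$ is defined and $B(Av)=v$ for every $v\in\ell^2$.

*Step 1.* Suppose that $a_{jj}\to1$, that all $r_j(A)$ are finite, and that $\sum\Psi(r_j(A))<\infty$. Let $D$ be the diagonal part of $A$, with the finitely many entries outside $[1/2,2]$ replaced by 1. Then $A=D(I+K)$, where $K$ satisfies the hypotheses of Lemma 4.2. Hence $\nu$ is equivalent to the law of $DX$. By (2.2) and Kakutani's theorem, $\nu$ is equivalent to $\mu$ exactly when $\sum(a_{jj}-1)^2<\infty$. Since signed permutations preserve $\mu$, this proves the first assertion.

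*Step 2.* Suppose from now on that $\nu$ is not singular to $\mu$. The subspace on which $A(By)$ is defined and equals $y$ has $\nu$-measure 1. By Lemma 4.1(i) it has $\mu$-measure 1 and contains $\ell^2$. Thus the law $\nu'$ of $BX$ is defined. It is not singular to $\mu$, because $B$ carries the pair $(\mu,\nu)$ to $(\nu',\mu)$. The roles of $A$ and $B$ are now symmetric.

Let $v\in\ell^2$. For every real $t$, the measure $\nu$ is equivalent to its translate by $tAv$. It is therefore not singular to the translate of $\mu$ by $tAv$. If $Av\notin\ell^2$, these translates of $\mu$ are mutually singular. Then $\nu$ has uncountably many mutually singular nonzero components, which is impossible. So $A$, and likewise $B$, maps $\ell^2$ into itself. Both are bounded, by the uniform boundedness principle. Thus $(A,B)$ is an inverse pair.

Lemma 4.1(ii) now gives $\mu\ll\nu$ and $\mu\ll\nu'$. Applying $A$ to the second relation gives $\nu\ll\mu$. Hence $\nu$ and $\mu$ are equivalent.

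*Step 3.* Choose $\varepsilon>0$ with $\mathrm{TV}(\mu,\nu)<1-13\varepsilon$, and take $\eta$ and $\Lambda$ from Lemma 2.5. By Lemma 2.3(ii), there is an $i_0$ such that each row $i>i_0$ contains an $\eta$-pivot $(i,\pi(i))$. These can be chosen so that $|a_{i\pi(i)}|\to1$. The map $\pi$ is one-to-one.

Let $K$ be obtained from $A$ by replacing these pivots by zeros. We claim that $\Psi^*(K)<\infty$. Apply Lemma 2.5 to $J=\{i_0+1,\dots,n\}$ and let $n\to\infty$. This bounds the contribution of the rows $i>i_0$ by $\Lambda$. Each of the other $i_0$ rows satisfies $\sum_j\Psi(a_{ij})<\infty$, because its series converges. The claim follows from (2.3).

Let $U$ have the entry $\operatorname{sign}(a_{i\pi(i)})$ at each chosen pivot and zeros elsewhere. Then $A-U$ is compact, so $U$ is a Fredholm operator of index zero. Its cokernel has dimension $i_0$, so exactly $i_0$ integers are missing from the range of $\pi$. Hence $\pi$ extends to a permutation of the positive integers.

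For the corresponding signed permutation $\Pi$, the matrix $\Pi A$ satisfies the assumptions of Step 1. Since $\nu$ is equivalent to $\mu$, that step gives $\Phi(\Pi A)<\infty$. Q.E.D.

*Example 4.1.* Assume (1.4). Let $A$ be block diagonal, with an $m$-th block of size $2^m+1$. This block has unit diagonal, the entries $2^{-m/\lambda}$ in the rest of its first column, and zeros elsewhere. Both $A$ and $A^{\mathsf T}$ are invertible, and
$$\Phi(A)\asymp\sum_m2^{-m(1-\lambda/2)}<\infty,\qquad\Phi(A^{\mathsf T})\ge c\sum_m1=\infty.$$
Any $\Pi$ with $\Phi(\Pi A^{\mathsf T})<\infty$ could move or negate only finitely many rows, so no such $\Pi$ exists. Thus the law of $AX$ is equivalent to $\mu$, although (1.1) is infinite, while the law of $A^{\mathsf T}X$ is singular to $\mu$. The operators $A-I$ and $A^{\mathsf T}-I$ have the same singular values, and these decrease geometrically.
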